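\documentclass[journal]{IEEEtran}

\usepackage{cite,amsmath,amssymb,bm}

\newcommand{\vq}{\bm q}
\newcommand{\vs}{\bm s}
\newcommand{\vx}{\bm x}
\newcommand{\veps}{\bm\epsilon}
\newcommand{\mA}{\bm A}
\newcommand{\mB}{\bm B}
\newcommand{\mD}{\bm D}
\newcommand{\mI}{\bm I}
\newcommand{\mJ}{\bm J}
\newcommand{\mP}{\bm P}
\newcommand{\mR}{\bm R}
\newcommand{\mDel}{\bm\Delta}
\newcommand{\hP}{\widehat{\bm P}}
\newcommand{\hR}{\widehat{\bm R}}
\newcommand{\hq}{\widehat{\bm q}}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\ex}[1]{\mathcal E\{#1\}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Bias and Mean-Square Error of the Signal Projection Matrix Through Hermite Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We give a short proof of the asymptotic bias formula and the mean-square error bound on which Selva's wideband subspace estimator rests. The idea is to replace the sample projection matrix with one fixed polynomial of the sample covariance matrix. Weyl's inequality bounds the error of this replacement for every realization. The bias is then read off by removing two linear factors from the polynomial, and the mean-square error follows by taking a trace. The proof uses no perturbation theorem for eigenvectors or subspaces, no infinite series, and no conditioning on the sample being typical. It also reduces the constant in Selva's bound from 8 to the optimal value 2, improves the remainders from $o(1/N)$ to $O(1/N^2)$ for $N$ snapshots, and covers repeated eigenvalues and non-Gaussian sources.
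\end{abstract}

\section{Introduction}

Subspace methods in array processing start from the projection matrix onto the dominant eigenvectors of a sample covariance matrix. In the wideband method of Selva \cite{Selva}, one such matrix is computed per frequency bin and the results are smoothed along the band by least squares. The main theoretical result of that work is a formula for the bias of each bin's projection matrix, together with a bound on its mean-square error \cite[Sec.~V]{Selva}. The consistency of the wideband estimate follows from these two statements.

Results of this kind have been obtained in three ways. The first starts from the asymptotics of the individual sample eigenvectors \cite{Anderson63,Kaveh86}, and is how the bias is derived in \cite{Selva}. The second expands the projection matrix in a series, usually by integrating the resolvent along a contour \cite{Kato95,Krim92}. On this route, Koltchinskii and Lounici obtained a representation of the bias \cite[Sec.~4]{KL16} and the leading term of the mean-square error \cite[Th.~3]{KL17}, for one eigenspace of a real Gaussian model. The third is algebraic. It either solves a nonlinear equation for the perturbed subspace \cite{Stewart90}, \cite[Lemma~S.3.1]{Sun26}, which is the origin of the error bound in \cite{Selva}, or works with exact identities between the true and sample projectors, as in the calculus of Rei\ss, Wahl and Jirak \cite{RW20,Wahl19,JW22}. Each of the three has to control how far the sample subspace moves before it can evaluate a moment.

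For a fixed number of sensors, it is enough to control how far the sample \emph{eigenvalues} move. We use this observation to prove both of Selva's statements with a single elementary calculation. The leading terms that we obtain are known, and the contribution is their derivation. The next section explains the idea and credits its ingredients.

\subsection{Notation and main symbols}

Our conventions are close to those of \cite{Selva}:
\begin{itemize}
\item Bold lower- and upper-case letters are vectors and matrices, with entries $[\vx]_m$ and $[\mA]_{m,j}$.
\item $\mI$ is the identity, $\mA^H$ the conjugate transpose, and $\delta_n$ the Kronecker delta. Definitions are marked with `$\equiv$'.
\item $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\ex{\cdot}$ is the expectation.
\item $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$, with the dimension and the distribution of a snapshot held fixed.
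\end{itemize}

The main matrices are:
\begin{itemize}
\item $\mR$, $\hR$: true and sample covariance matrices, (\ref{eq:R}).
\item $\mD\equiv\hR-\mR$: covariance estimation error.
\item $\mP$, $\hP_0$: true and sample projection matrices, (\ref{eq:P}).
\item $\mB$: leading term of the bias of $\hP_0$, (\ref{eq:B}).
\end{itemize}

\section{The projection matrix as a polynomial, outline of the proof, and paper organization}
\label{sec:outline}

Let $\lambda_1\geq\dots\geq\lambda_M$ be the eigenvalues of $\mR$, with $\lambda_K>\lambda_{K+1}$, and label them as signal or noise by
\begin{equation}
\chi_m\equiv\begin{cases}1&\text{if }m\leq K,\\0&\text{if }m>K.\end{cases}
\end{equation}
Any polynomial with $p(\lambda_m)=\chi_m$ for all $m$ gives $p(\mR)=\mP$. We choose one that is also flat at these points:
\begin{equation}
\label{eq:p}
(t-\lambda_m)^4\ \text{ divides }\ p(t)-\chi_m,\quad m=1,\ldots,M.
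\end{equation}
Because of the gap, equal eigenvalues have equal labels. So (\ref{eq:p}) just prescribes a value and three derivatives at each distinct eigenvalue, and Hermite interpolation provides a real solution of degree less than $4M$. For instance, if the only eigenvalues are $\lambda>\sigma^2$, we may take
\[
p(t)=35u^4-84u^5+70u^6-20u^7,\quad u=\frac{t-\sigma^2}{\lambda-\sigma^2}.
\]
The polynomial depends on neither $N$ nor the data, and the proof never needs its coefficients.

Property (\ref{eq:p}) is used twice. First, $\hP_0$ and $p(\hR)$ have the same eigenvectors, so comparing them is a scalar problem. Flatness makes their difference of fourth order in $\mD$, which is negligible. Second, if $\vq_m$ is an eigenvector of $\mR$ for $\lambda_m$, then
\begin{equation}
\label{eq:res}
(\hR-\lambda_m\mI)\vq_m=\mD\vq_m.
\end{equation}
Thus a linear factor of $p-\chi_m$ becomes a factor $\mD$ when it acts on $\vq_m$. Placing one such factor on each side displays the bias as a quadratic expression in $\mD$.

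Apart from interpolation and the spectral theorem, the only result we quote is Weyl's inequality \cite[Cor.~III.2.6]{Bhatia97}. It states that the decreasingly ordered eigenvalues $\lambda_m$ and $\hl_m$ of any two Hermitian matrices $\mR$ and $\mR+\mD$ satisfy
\begin{equation}
\label{eq:weyl}
|\hl_m-\lambda_m|\leq\|\mD\|_2\leq\|\mD\|_F.
\end{equation}

The ingredients have precedents. Representing a matrix function and its derivative by a Hermite interpolant is classical \cite[Ch.~6]{Horn91}. Identity (\ref{eq:res}) underlies the projector calculus of \cite{RW20,Wahl19,JW22}, which is the closest earlier method; see \cite[Eq.~(3.4)]{Wahl19}. There it leads to division by the random differences $\hl_j-\lambda_m$, which must be kept away from zero. Here we divide a polynomial by its own factors, so no random denominator appears. Finally, the sign change that removes the signal--noise entries of the mean is the symmetry argument of Fan, Wang, Wang and Zhu \cite[Th.~2]{Fan19}.

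Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:moments} states the result and compares it with \cite{Selva}, and Sec.~\ref{sec:wide} transfers it to the wideband estimate. The complete proof is in Apps.~\ref{app:rep} and~\ref{app:mom}.

\section{Signal model in one frequency bin}
\label{sec:model}

Let the snapshots $\vx_1,\ldots,\vx_N$ be independent copies of a random vector $\vx\in\mathbb C^M$, and define
\begin{equation}
\label{eq:R}
\mR\equiv\ex{\vx\vx^H},\qquad
\hR\equiv\frac1N\sum_{n=1}^N\vx_n\vx_n^H.
\end{equation}
Denote their eigenvalues in decreasing order by $\lambda_m$ and $\hl_m$, and corresponding orthonormal eigenvectors by $\vq_m$ and $\hq_m$. Ties may be broken in any measurable way. For $1\leq K<M$, the signal projection matrix and its estimate are
\begin{equation}
\label{eq:P}
\mP\equiv\sum_{k=1}^K\vq_k\vq_k^H,\qquad
\hP_0\equiv\sum_{k=1}^K\hq_k\hq_k^H.
\end{equation}
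We make three assumptions:
\begin{itemize}
\item {\bf Gap.} $\lambda_K>\lambda_{K+1}$. Other eigenvalues may coincide.
\item {\bf Moments.} All moments of $\vx$ are finite.
\item {\bf Noise.} $(\mI-\mP)\vx$ is independent of $\mP\vx$ and has the same distribution as its negative.
\end{itemize}

The analysis in \cite{Selva} concerns independent, zero-mean, circular Gaussian snapshots with a gap. These satisfy our assumptions, because $\mP\vx$ and $(\mI-\mP)\vx$ are then jointly circular Gaussian and uncorrelated.

The assumptions also hold for the array model $\vx=\mA\vs+\veps$ with non-Gaussian sources. Here $\mA$ has full column rank $K$, the vector $\vs$ has finite moments and nonsingular $\ex{\vs\vs^H}$, and $\veps$ is independent circular white Gaussian noise of power $\sigma^2$. In this case $\mP$ projects onto the range of $\mA$, so $\mP\vx=\mA\vs+\mP\veps$ and $(\mI-\mP)\vx=(\mI-\mP)\veps$.

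\section{The first two moments of $\hP_0$}
\label{sec:moments}

For $k\leq K<\ell$, define
\begin{equation}
\label{eq:b}
b_{k,\ell}\equiv b_{\ell,k}\equiv
\frac{\lambda_k\lambda_\ell}{N(\lambda_k-\lambda_\ell)^2},
\end{equation}
and let
\begin{equation}
\label{eq:B}
\mB\equiv\sum_{k=1}^K\sum_{\ell=K+1}^M
b_{k,\ell}\,(\vq_\ell\vq_\ell^H-\vq_k\vq_k^H).
\end{equation}
The appendices establish the following statement.

\medskip
\noindent{\bf Theorem.} {\em Under the assumptions of Sec.~\ref{sec:model},}
\begin{align}
\label{eq:bias}
\ex{\hP_0}&=\mP+\mB+O(1/N^2),\\
\label{eq:mse}
\ex{\|\hP_0-\mP\|_F^2}&=2\sum_{k=1}^K\sum_{\ell=K+1}^M b_{k,\ell}+O(1/N^2).
\end{align}

Equation (\ref{eq:bias}) is Selva's bias formula, as written at the end of \cite[App.~A]{Selva}, with $O(1/N^2)$ in place of $o(1/N)$. Since $\lambda_k-\lambda_\ell\geq\lambda_K-\lambda_{K+1}$ in (\ref{eq:b}), equation (\ref{eq:mse}) gives
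\begin{multline}
\label{eq:bound}
\ex{\|\hP_0-\mP\|_F^2}\\
\leq\frac{2}{N(\lambda_K-\lambda_{K+1})^2}
\sum_{k=1}^K\lambda_k\sum_{\ell=K+1}^M\lambda_\ell+O(1/N^2).
\end{multline}
This is the bound of \cite[App.~B]{Selva} with 2 in place of 8. The constant cannot be reduced further, because the leading terms of (\ref{eq:mse}) and (\ref{eq:bound}) agree when $\mR$ has two distinct positive eigenvalues and no others.

The variance of an entry of $\hP_0$ is at most its mean-square error, which is at most $\ex{\|\hP_0-\mP\|_F^2}$. For white noise, where $\lambda_\ell=\sigma^2$ for $\ell>K$, we thus recover the entrywise bounds of \cite[Sec.~V]{Selva} with the same improvement:
\begin{multline}
\Var\{[\hP_0]_{m,m'}\}\leq\ex{|[\hP_0-\mP]_{m,m'}|^2}\\
\leq\frac{2(M-K)\sigma^2}{N(\lambda_K-\sigma^2)^2}\sum_{k=1}^K\lambda_k+O(1/N^2).
\end{multline}

The present proof also avoids two difficulties in the original one. The eigenvector moments used in \cite[App.~A]{Selva} contain $(\lambda_m-\lambda_\ell)^{-2}$ for all $m\neq\ell$, which is undefined for repeated eigenvalues. In addition, \cite[App.~B]{Selva} bounds $\|\hP_0-\mP\|_F$ by a multiple of $\|\mP\hR(\mI-\mP)\|_F$ whenever the latter is small. That step requires control of the diagonal blocks too, as $K=1$, $\mR=\diag(2,1)$ and $\hR=\diag(1,2)$ show. The theorem confirms that the final formulas are nevertheless correct.

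\section{Application to the wideband estimate}
\label{sec:wide}

Suppose that the model holds at distinct frequencies $f_1,\ldots,f_L$ in a band $[f_A,f_B]$, and let $\mP(f)$ be the rank-$K$ signal projection matrix at frequency $f$. The estimator of \cite[Sec.~IV]{Selva} is a least-squares fit of degree $Q<L$ to the matrices $\hP_0(f_r)$. For fixed positive weights it is linear in these matrices,
\begin{equation}
\hP_1(f)=\sum_{r=1}^L d_r(f)\hP_0(f_r),
\end{equation}
where the $d_r$ are deterministic polynomials. The mismatch of the fit, which is taken to be zero in the analysis of \cite{Selva}, is
\begin{equation}
\mDel(f)\equiv\sum_{r=1}^L d_r(f)\mP(f_r)-\mP(f).
\end{equation}
Applying (\ref{eq:bias}) in each bin, we get
\begin{multline}
\ex{\hP_1(f)}=\mP(f)+\mDel(f)\\
+\sum_{r=1}^L d_r(f)\mB(f_r)+O(1/N^2).
\end{multline}
The Cauchy--Schwarz inequality gives
\begin{multline}
\ex{\|\hP_1(f)-\mP(f)-\mDel(f)\|_F^2}\\
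\leq\Big(\sum_{r=1}^L|d_r(f)|^2\Big)\sum_{r=1}^L\ex{\|\hP_0(f_r)-\mP(f_r)\|_F^2},
\end{multline}
which is $O(1/N)$ by (\ref{eq:mse}). Both estimates are uniform over the band, since the $d_r$ are bounded there, and neither requires independent bins. With zero mismatch, $\hP_1(f)$ therefore has bias and variance $O(1/N)$. This is the consistency statement of \cite[Sec.~IV]{Selva}.

\section{Conclusions}

We have derived the bias and mean-square error of the sample projection matrix from one interpolating polynomial and Weyl's inequality. The result contains Selva's two asymptotic statements, with the optimal constant and a smaller remainder. As in \cite{Selva}, the array and the snapshot distribution are fixed, and the remainder constants depend on them. When the dimension grows or the gap shrinks with $N$, the finer estimates of \cite{KL16,KL17,RW20,Wahl19,JW22} are still needed.

\appendices

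\section{Replacement of $\hP_0$ by $p(\hR)$}
\label{app:rep}

We begin with a standard fact about sample means. For each fixed $s\geq3$,
\begin{equation}
\label{eq:count}
\ex{\text{any product of $s$ entries of }\mD}=O(1/N^2).
\end{equation}
To see this, insert $\mD=N^{-1}\sum_n(\vx_n\vx_n^H-\mR)$ in each factor. The product becomes $N^{-s}$ times a sum over snapshot indices $n_1,\ldots,n_s$. A term in which some index occurs only once has mean zero, by independence. Each remaining term involves at most $\lfloor s/2\rfloor$ distinct indices, so there are $O(N^{\lfloor s/2\rfloor})$ of them, and their means are bounded. Since $s-\lfloor s/2\rfloor\geq2$, we obtain (\ref{eq:count}).

Now take $p$ as in (\ref{eq:p}). The polynomial $p(\lambda_m+u)-\chi_m$ contains only powers of $u$ between $4$ and $4M$. Hence there is a constant $C$ such that, for all $m$ and all real $u$,
\[
|p(\lambda_m+u)-\chi_m|\leq C(u^4+u^{4M}).
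\]
By the spectral theorem,
\[
p(\hR)-\hP_0=\sum_{m=1}^M\big(p(\hl_m)-\chi_m\big)\hq_m\hq_m^H.
\]
So Weyl's inequality (\ref{eq:weyl}) gives, for every realization,
\begin{equation}
\label{eq:global}
\|p(\hR)-\hP_0\|_2\leq C\big(\|\mD\|_F^4+\|\mD\|_F^{4M}\big).
\end{equation}
Since $\|\mD\|_F^2=\sum_{m,j}[\mD]_{m,j}[\mD]_{j,m}$, we may apply (\ref{eq:count}) to the right-hand side and conclude that
\begin{equation}
\label{eq:replace}
\ex{\hP_0}=\ex{p(\hR)}+O(1/N^2).
\end{equation}

\section{Derivation of the bias and mean-square error}
\label{app:mom}

Take $\vq_1,\ldots,\vq_M$ as the coordinate basis, so that $\mR=\diag(\lambda_m)$ and $\mP=\diag(\chi_m)$. We compute the mean of each entry $(m,m')$ of $p(\hR)-\mP$.

\medskip
\noindent{\bf Entries with $\chi_m\neq\chi_{m'}$.} Let $\mJ\equiv2\mP-\mI$. By the noise assumption, $\mJ\vx$ is distributed as $\vx$. Therefore $p(\mJ\hR\mJ)=\mJ p(\hR)\mJ$ is distributed as $p(\hR)$. Conjugation by $\mJ$ reverses the sign of these entries, so their mean is zero.

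\medskip
\noindent{\bf Entries with $\chi_m=\chi_{m'}$.} By (\ref{eq:p}), $p-\chi_m$ has a zero of order at least four at every $\lambda_j$ with $\chi_j=\chi_m$. Thus, whether or not $\lambda_m=\lambda_{m'}$, we can write
\begin{equation}
\label{eq:factor}
p(t)-\chi_m=(t-\lambda_m)\,g(t)\,(t-\lambda_{m'})
\end{equation}
with a polynomial $g$ that still vanishes at all those $\lambda_j$. At the other eigenvalues, setting $t=\lambda_j$ gives
\begin{equation}
\label{eq:g}
g(\lambda_j)=\frac{\chi_j-\chi_m}{(\lambda_j-\lambda_m)(\lambda_j-\lambda_{m'})},
\quad\chi_j\neq\chi_m.
\end{equation}
Substitute $\hR$ for $t$ in (\ref{eq:factor}) and use (\ref{eq:res}) on the left and on the right. This yields the exact identity
\begin{equation}
\label{eq:key}
[p(\hR)-\mP]_{m,m'}=[\mD\,g(\mR+\mD)\,\mD]_{m,m'}.
\end{equation}
The right-hand side is a fixed polynomial in the entries of $\mD$. By (\ref{eq:count}), its terms of degree three or more have mean $O(1/N^2)$. What remains is
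\begin{equation}
\label{eq:quad}
[\mD\,g(\mR)\,\mD]_{m,m'}
=\sum_{j:\,\chi_j\neq\chi_m}g(\lambda_j)[\mD]_{m,j}[\mD]_{j,m'}.
\end{equation}
In the mean of each summand, terms from two different snapshots vanish. Moreover, $[\vx]_j$ is independent of the pair $([\vx]_m,[\vx]_{m'})$ by the noise assumption. Hence
\begin{align}
\ex{[\mD]_{m,j}[\mD]_{j,m'}}
&=\frac1N\,\ex{[\vx]_m[\vx]_{m'}^*\,|[\vx]_j|^2}\nonumber\\
&=\delta_{m-m'}\frac{\lambda_m\lambda_j}{N}.
\end{align}
Together with (\ref{eq:g}), this shows that the mean of (\ref{eq:quad}) is
\[
\delta_{m-m'}\sum_{j:\,\chi_j\neq\chi_m}(\chi_j-\chi_m)\,b_{m,j}=[\mB]_{m,m'}.
\]
The two cases give $\ex{p(\hR)}=\mP+\mB+O(1/N^2)$, and (\ref{eq:bias}) follows from (\ref{eq:replace}).

\medskip
\noindent{\bf Mean-square error.} Both $\hP_0$ and $\mP$ are orthogonal projection matrices of trace $K$, so
\[
\|\hP_0-\mP\|_F^2=2K-2\tr(\mP\hP_0)=-2\tr\big(\mP(\hP_0-\mP)\big).
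\]
By (\ref{eq:bias}), the mean of this expression is $-2\tr(\mP\mB)+O(1/N^2)$, which is (\ref{eq:mse}). \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Selva}
J.~Selva, ``Wideband subspace estimation through projection matrix approximation,'' arXiv:1706.08280. Section numbers refer to the version with this title. See also ``Subspace estimation along a frequency band through projection matrix approximation,'' {\em Signal Processing}, 2022.

\bibitem{Anderson63}
T.~W. Anderson, ``Asymptotic theory for principal component analysis,'' {\em Annals of Mathematical Statistics}, vol.~34, pp.~122--148, 1963.

\bibitem{Kaveh86}
M.~Kaveh and A.~J. Barabell, ``The statistical performance of the MUSIC and the minimum-norm algorithms in resolving plane waves in noise,'' {\em IEEE Transactions on Acoustics, Speech, and Signal Processing}, vol.~34, no.~2, pp.~331--341, 1986.

\bibitem{Kato95}
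T.~Kato, {\em Perturbation Theory for Linear Operators}, Springer, 1995.

\bibitem{Krim92}
H.~Krim, P.~Forster, and J.~G. Proakis, ``Operator approach to performance analysis of root-MUSIC and root-min-norm,'' {\em IEEE Transactions on Signal Processing}, vol.~40, no.~7, 1992.

\bibitem{KL16}
V.~Koltchinskii and K.~Lounici, ``Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance,'' {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, vol.~52, 2016, arXiv:1408.4643.

\bibitem{KL17}
V.~Koltchinskii and K.~Lounici, ``Normal approximation and concentration of spectral projectors of sample covariance,'' {\em Annals of Statistics}, vol.~45, 2017, arXiv:1504.07333.

\bibitem{Stewart90}
G.~W. Stewart and J.-G. Sun, {\em Matrix Perturbation Theory}, Academic Press, 1990.

\bibitem{Sun26}
Q.~Sun, ``Diagonal attenuation: A finite-sample correction for PCA,'' arXiv:2609.05796, 2026.

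\bibitem{RW20}
M.~Rei\ss{} and M.~Wahl, ``Non-asymptotic upper bounds for the reconstruction error of PCA,'' {\em Annals of Statistics}, vol.~48, 2020, arXiv:1609.03779.

\bibitem{Wahl19}
M.~Wahl, ``On the perturbation series for eigenvalues and eigenprojections,'' arXiv:1910.08460, 2019.

\bibitem{JW22}
M.~Jirak and M.~Wahl, ``Quantitative limit theorems and bootstrap approximations for empirical spectral projectors,'' arXiv:2208.12871, 2022.

\bibitem{Bhatia97}
R.~Bhatia, {\em Matrix Analysis}, Springer, 1997.

\bibitem{Horn91}
R.~A. Horn and C.~R. Johnson, {\em Topics in Matrix Analysis}, Cambridge University Press, 1991.

\bibitem{Fan19}
J.~Fan, D.~Wang, K.~Wang, and Z.~Zhu, ``Distributed estimation of principal eigenspaces,'' {\em Annals of Statistics}, vol.~47, 2019, arXiv:1702.06488.

\end{thebibliography}

\end{document}
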